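# THE JOINT EIGENVALUE LAW OF SAMPLE CORRELATION MATRICES OF DEPENDENT GAUSSIAN VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\hat R_n$ and $S_n$ be the sample correlation and covariance matrices of $n$ Gaussian vectors with unit variances and $p\times p$ correlation matrix $R$, where $p/n\to\rho\in(0,\infty)$. Let $Q$ be a deterministic positive definite matrix. Suppose that the eigenvalues of $R$ and $Q$ are bounded away from zero and infinity, and that the spectrum of $QR$ has no outliers or very thin parts. We prove that, after division by the trace, the joint law of all eigenvalues of $Q\hat R_n$ is contiguous to that of $QS_n$. No condition is placed on the population eigenvectors. Hence every scale-free spectral property that holds with probability tending to one for the covariance matrix also holds for the correlation matrix. For the rescaled matrix $R^{-1}\hat R_n$ the condition on $QR$ is automatic, and we identify the trace-normalized joint law up to $o(1)$ in total variation. It is that of an explicit quadratic polynomial in a white Wishart matrix. In this case we obtain the limit laws of the extreme eigenvalues and an asymptotic calibration of every scale-free eigenvalue test of a specified correlation matrix.

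*Key words and phrases:* Contiguity, Fisher information, random matrix theory, rescaled sample correlation matrix, total variation distance.

## 1. Introduction

Variables are commonly standardized before their eigenvalues are examined, while most of random matrix theory concerns unstandardized data. One would like a general principle that carries results from the second setting to the first.

Let $y_1,\dots,y_n$ be a sample from a $p$-dimensional population with correlation matrix $R$, and put
$$
S_n=\frac1{n-1}\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^T,\qquad \hat R_n=[\operatorname{diag}S_n]^{-1/2}S_n[\operatorname{diag}S_n]^{-1/2}.
$$
Since $\hat R_n$ does not depend on the population variances, we take them to be one. We study $Q\hat R_n$ for a deterministic $Q$. The choice $Q=I_p$ gives the sample correlation matrix, and $Q=R^{-1}$ gives the rescaled matrix of Yin, Li, Tian and Zheng (2022). The choice $Q=R_0^{-1}$ describes their tests of $R=R_0$ under an alternative.

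### 1.1. Existing literature

Jiang (2004) and El Karoui (2009) found the limiting spectral distribution of $\hat R_n$, and Heiny (2022) compared $\hat R_n$ with $S_n$ in spectral norm. Norm comparisons cannot resolve individual eigenvalues, because the sample variances fluctuate at order $n^{-1/2}$ while the eigenvalue spacing is of order $n^{-1}$.

Finer results have been obtained one class of statistics at a time. A central limit theorem (CLT) for linear spectral statistics was proved by Gao et al. (2017) for $R=I_p$, and by Mestre and Vallet (2017) and Yin, Zheng and Zou (2023) for general $R$. Yin et al. (2022) treated $R^{-1}\hat R_n$, and Chen, Zheng and Zou (2024) treated $Q\hat R_n$. Zhao (2026) studied the Gaussian log determinant, and Morales-Jimenez et al. (2021) studied spiked eigenvalues. For $R=I_p$, the Tracy–Widom law is due to Bao, Pan and Zhou (2012) and Pillai and Yin (2012).

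These CLTs show that standardization changes the limiting fluctuations, but not how much else it changes. Our starting point is Corollary 1 of Yin et al. (2022), where the difference from the Wishart CLT involves only the first two Fourier coefficients of the test function. This suggests that the two joint eigenvalue laws differ only by a bounded amount.

### 1.2. Our contributions

All our results concern Gaussian data, proportional growth, and well-conditioned $R$ and $Q$. Eigenvalues are divided by their trace. Some normalization is needed, because $\operatorname{tr}\hat R_n=p$ while $\operatorname{tr}S_n$ has a density.

(I) If the spectrum of $QR$ is nowhere too thin (Assumption 4), the joint law of all eigenvalues of $Q\hat R_n$ is contiguous to that of $QS_n$. This covers, for example, the ordinary sample correlation matrix of a stationary sequence with a positive Lipschitz spectral density. Neither matrix is then rotation invariant.

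(II) For $R^{-1}\hat R_n$ we find the limiting likelihood ratio. We also construct a coupling in which, with probability tending to one, all normalized eigenvalues are exactly those of a quadratic polynomial in a Wishart matrix.

The proofs rest on a bound for a relative Fisher information. Standardization imposes $p$ constraints and tilts the Gaussian density. We compensate for both by rotations that mix only population eigenvectors with nearby eigenvalues. These rotations preserve the sample spectrum. They do not preserve the Gaussian law, but the law it induces on them has positive curvature, so the required rotations can be found by solving Poisson equations.

Several tools are borrowed. Comparing eigenvalue laws through entropy and Dirichlet forms follows Erdős, Schlein and Yau (2011). Integration by parts for weakly tilted Haar measure appears in Collins, Guionnet and Maurel-Segala (2009). The kernel $\tau$ below is a Stein kernel of the type used by Nourdin and Peccati (2009), and our Hölder-type function class resembles that of Jekel, Li and Shlyakhtenko (2022). In other models, Figalli and Guionnet (2016) approximated eigenvalue laws by transport maps, and Onatski, Moreira and Hallin (2013) expressed eigenvalue likelihood ratios through linear statistics.

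Section 2 states the contiguity theorem, and Section 3 treats the rescaled matrix. Section 4 gives an application to testing, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Contiguity of the Spectra

Write $N=n-1$, $\rho_N=p/N$ and $m=\min(p,N)$.

**Assumption 1.** *The vectors $y_1,\dots,y_n$ are i.i.d. Gaussian with covariance matrix $R$.*

**Assumption 2.** *$\rho_N\to\rho\in(0,\infty)$.*

**Assumption 3.** *$R$ and $Q$ are symmetric, with eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa$.*

**Assumption 4.** *The empirical spectral distribution $H_n$ of $QR$ satisfies*
$$
\lim_{w\downarrow0}\ \liminf_{n\to\infty}\ \min_{x\in\operatorname{spec}(QR)}\frac{H_n([x-w,x+w])}{w^2}=\infty .
$$

**Remark 1.** Assumption 4 holds trivially when $Q=R^{-1}$. It also holds when $H_n$ converges to a law $H$, all eigenvalues approach the support of $H$, and $H([x-w,x+w])\ge cw^{3/2}$ on that support for small $w$. This allows atoms, several intervals and square-root edges. By Szegő's theorem it includes $Q=I_p$ with $R$ the Toeplitz matrix of a fixed positive Lipschitz spectral density. It excludes isolated spikes.

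For a matrix $B$ whose $m$ largest eigenvalues are $b_1\ge\dots\ge b_m$, define its *shape* by
$$
\operatorname{sh}(B)=\frac{p}{\operatorname{tr}B}\,(b_1,\dots,b_m).
$$

**Theorem 1.** *Under Assumptions 1–4, for all Borel sets $\mathcal B_n\subset\mathbb R^m$,*
$$
P\{\operatorname{sh}(QS_n)\in\mathcal B_n\}\to0\quad\Longrightarrow\quad P\{\operatorname{sh}(Q\hat R_n)\in\mathcal B_n\}\to0 .
$$
*Moreover, $\operatorname{tr}(Q\hat R_n)=\operatorname{tr}(QR)+O_P(1)$.*

Thus any measurable function of the shape that is $o_P(1)$, or $O_P(1)$, for $QS_n$ has the same property for $Q\hat R_n$. No smoothness or rate is required. This applies, for instance, to laws of large numbers for spacings and to the order of the smallest gap. The next corollary concerns the unnormalized eigenvalues $\lambda_j$ of $Q\hat R_n$ and $\mu_j$ of $QS_n$, both in decreasing order.

**Corollary 1.** *Suppose that Assumptions 1–4 hold.*

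*(i) Let $z_j\in\mathbb R$ and $r_j\in[1/n,\infty]$ be deterministic, possibly depending on $n$. If $\max_j|\mu_j-z_j|/r_j=O_P(1)$, then $\max_j|\lambda_j-z_j|/r_j=O_P(1)$.*

*(ii) For each $\eta>0$ there is a $C$ such that, for large $n$, the two spectra can be coupled with*
$$
P\Big\{\sum_j(\lambda_j-\mu_j)^2>C/n\Big\}\le\eta .
$$

Part (i) transfers rigidity estimates, such as those of Knowles and Yin (2017), with no loss in the scale. In (ii), the Hoffman–Wielandt inequality applied to a common sample would give only $O_P(1)$.

## 3. Joint Law for the Rescaled Matrix

Now let $Q=R^{-1}$. Then $QS_n$ has the eigenvalues of $W=XX^T$, where $X$ is $p\times N$ with i.i.d. $N(0,1/N)$ entries. Let $P_n$ and $P_n^0$ be the laws of $\operatorname{sh}(R^{-1}\hat R_n)$ and $\operatorname{sh}(W)$. With $R=(r_{k\ell})$, put
$$
a_n=\frac1p\sum_{k,\ell}(R^{-1})_{k\ell}\,r_{k\ell}^3,\qquad \theta_n=\frac{a_n-3}{2},\qquad J_n(u)=\frac{\sum_ju_j^2-p(1+\rho_N)-\rho_N}{2\rho_N}.
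$$
The number $a_n$ is the finite-sample version of the constant $a_{\mathbf R}$ of Yin et al. (2022). Under $P_n^0$, the statistic $J_n$ is asymptotically standard normal.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $Q=R^{-1}$.*

*(i) Under $P_n^0$, the density of the absolutely continuous part of $P_n$ satisfies*
$$
\frac{dP_n}{dP_n^0}=\exp\Big(\theta_nJ_n-\frac{\theta_n^2}{2}\Big)+o_P(1).
$$
*In particular, the two laws are mutually contiguous, and $d_{TV}(P_n,P_n^0)=2\Phi(|\theta_n|/2)-1+o(1)$.*

*(ii) The total variation distance between $P_n$ and the law of $\operatorname{sh}(W+\theta_nW^2/p)$ tends to zero.*

**Corollary 2.** *Under the assumptions of Theorem 2, the eigenvalues $\lambda_j$ of $R^{-1}\hat R_n$ and $\mu_j$ of $W$ can be coupled so that, with probability tending to one,*
$$
\lambda_j=c_n\big(\mu_j+\theta_n\mu_j^2/p\big)\quad\text{for all }j\le m,
$$
*where $c_n=1+O_P(1/n)$. Consequently,*
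$$
\max_{j\le m}\Big|\frac{\lambda_j}{\mu_j}-1\Big|+\max_{i<j\le m}\Big|\frac{\lambda_i-\lambda_j}{\mu_i-\mu_j}-1\Big|=O_P(1/n).
$$

The following examples are under the same assumptions.

**Example 1.** By Johnstone (2001),
$$
\frac{N^{2/3}\{\lambda_1-(1+\sqrt{\rho_N})^2\}}{(1+\sqrt{\rho_N})(1+\rho_N^{-1/2})^{1/3}}
$$
converges to the real Tracy–Widom law. The centering and scaling do not involve $R$.

**Example 2.** If $p=N$, then $P(N^2\lambda_p\le x)\to1-e^{-x/2-\sqrt x}$, by Edelman (1988).

**Example 3.** Any finite collection of scaled gaps, including the smallest gaps, has the same limit law as for $W$ whenever the latter exists.

**Example 4.** If $r_{k\ell}=r^{|k-\ell|}$ with $|r|<1$, then $a_n\to1+2r^2$ and $\theta_n\to r^2-1$.

## 4. An Application

Consider testing $H_0:R=R_0$. Yin et al. (2022) proposed three statistics and computed the null mean and variance of each. For Gaussian data, all scale-free eigenvalue statistics can instead be calibrated by one Wishart simulation. Compute $\theta_n$ from $R_0$, and choose any Borel sets $\mathcal B_n$ with
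$$
P\{\operatorname{sh}(W+\theta_nW^2/p)\in\mathcal B_n\}\to\alpha .
$$
Reject $H_0$ when $\operatorname{sh}(R_0^{-1}\hat R_n)\in\mathcal B_n$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $Q=R_0^{-1}$. Under $H_0$, the rejection probability tends to $\alpha$. Under an alternative satisfying Assumption 4, it tends to one whenever $P\{\operatorname{sh}(R_0^{-1}S_n)\in\mathcal B_n\}\to1$.*

The last condition says that the same rule would be consistent if the variances were known.

## 5. Conclusion and Discussion

Under Assumptions 1–4, standardization cannot make a vanishingly rare event for the normalized spectrum likely. For the rescaled matrix, its whole asymptotic effect on the normalized spectrum is one quadratic change of variable.

Theorem 1 gives contiguity in one direction only. For general $Q$ it does not identify the likelihood ratio, so it does not by itself transfer limit distributions. Unlike the CLT of Yin et al. (2022), our results require Gaussian data. Smooth non-Gaussian entries, spikes in $QR$, and rates of convergence are not treated.

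## Supplementary Material

### S1. Reduction and notation

Write $\|\cdot\|_q$ for Schatten norms, $|\cdot|_q$ for vector norms, and $\langle B,B'\rangle=\operatorname{tr}B^TB'$. Put $T=Q^{1/2}RQ^{1/2}$, $A=T^{-1}$ and $Z=T^{1/2}X$, and let $\gamma$ be the law of $Z$. For a $p\times N$ matrix $Y$, write $M=YY^T$ and $f_E(Y)=\langle E,M\rangle$. Define
$$
E_i=Q^{-1/2}e_ie_i^TQ^{-1/2},\qquad \xi_i=f_{E_i}(Z)-1,
$$
$$
D=\operatorname{diag}(1+\xi_i)^{1/2},\qquad \hat Z=Q^{1/2}D^{-1}Q^{-1/2}Z .
$$
The spectra of $QS_n$ and $Q\hat R_n$ are distributed as those of $ZZ^T$ and $\hat Z\hat Z^T$.

The rows of $Q^{-1/2}\hat Z$ are unit vectors. By polar coordinates, given $D$, their density on the product of spheres is proportional to $\exp(-\frac N2f_A-Nf_K)$, where
$$
K=\tfrac12Q^{-1/2}(DR^{-1}D-R^{-1})Q^{-1/2}.
$$
For a vector field $V$, let $\delta V=\operatorname{div}V-\frac N2\partial_Vf_A$ be its divergence with respect to $\gamma$. Suppose that $V$ is smooth and $\partial_Vf_{E_i}\equiv0$ for all $i\le p$. Then $V$ is tangent to every product of spheres, and its Euclidean and intrinsic divergences agree. Hence
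$$
\mathrm E\big[(\delta V-N\partial_Vf_K)(\hat Z)\mid D\big]=0. \tag{S1}
$$

**Blocks.** Constants $C_0,C_1$ depend only on $\kappa$ and $\rho$. Let $\varepsilon>0$ be small in terms of these. By Assumption 4, fix $w\le\varepsilon$ such that, for large $n$, every eigenvalue of $T$ has at least $Nw^2/\varepsilon^2$ eigenvalues within distance $w$. Constants $c,C$ may also depend on $w$.

Choose a maximal set of eigenvalues $x_1,\dots,x_k$ with mutual distances greater than $2w$. Assign every eigenvalue to a nearest $x_j$. Let $P_j$ be the resulting spectral projections and $p_j$ their ranks, and write $M_{jl}=P_jMP_l$. On the range of $P_j$,
$$
\|T_{jj}-x_j\|_\infty\le2w,\qquad \|A_{jj}-x_j^{-1}\|_\infty\le C_0w,\qquad w\le\varepsilon\sqrt{p_j/N}.
$$
In particular, $p_j\ge cN$ and $k\le C$. For $0<s\le1$ put
$$
\mathcal U_s=\{Y:\|M_{jj}-x_j\|_\infty<sC_1\sqrt{p_j/N}\ \text{ for all }j\}.
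$$
For $C_1$ large, the standard bounds on extreme Gaussian singular values give $\gamma(\mathcal U_{1/4})\ge1-e^{-cN}$. On $\mathcal U_1$ we have $\|Y\|_\infty\le C$.

Let $\mathbb G=\prod_jSO(p_j)$ act on the ranges of the $P_j$, and let $\mathfrak g$ be its Lie algebra. The action $Y\mapsto OY$ preserves the spectrum of $M$, the sets $\mathcal U_s$, and the block traces $t_j=\operatorname{tr}M_{jj}$.

### S2. A calculus on the orbits

For $\omega\in\mathfrak g$, let $\partial_\omega$ be the derivative along $\omega Y$. We call such derivatives *vertical*. Let $\nabla f=\bigoplus_j\nabla_jf\in\mathfrak g$ be the corresponding gradient, and $\Delta_j$ the Laplacian of the $j$th factor, both for the Frobenius metric. Then $\nabla_jf_E=[E,M]_{jj}$.

Let $\pi_Y(dO)\propto e^{-Nf_A(OY)/2}\,dO$ and $\bar f(Y)=\int f(OY)\,\pi_Y(dO)$. Thus $\bar f$ is the conditional expectation of $f$ under $\gamma$, given the orbit. The measure $\pi_Y$ is reversible for
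$$
\mathcal L=\sum_jp_j^{-1}\Delta_j-\langle b,\nabla\,\cdot\,\rangle,\qquad b=\bigoplus_j\frac N{2p_j}\big[A_{jj}-x_j^{-1},\,M_{jj}-x_j\big].
$$
For smooth $f$, solve $-\mathcal L\psi=f-\bar f$ on each orbit, and put $\omega[f]=\bigoplus_j(N/p_j)\nabla_j\psi$. This depends smoothly on $Y$, by elliptic regularity. Each field $\omega Y$ with constant $\omega$ is divergence free. Therefore
$$
\delta(\omega[f]Y)=-N(f-\bar f),\qquad \overline{\partial_{\omega[f]}g}=N\,\overline{(f-\bar f)(g-\bar g)}. \tag{S2}
$$

To differentiate across orbits, we regard these objects as functions of $(O,Y,A)$. Here $Y\in\mathcal U_1$, and $A$ ranges over the symmetric block diagonal matrices with $\|A_{jj}-x_j^{-1}\|_\infty\le C_0w$. Vertical derivatives act on $O$, and $\partial_H$ denotes a derivative in $Y$ or in $A$, in the direction $H$. Differentiating $\bar f$ and using (S2) gives
$$
\partial_H\bar f=\overline{\partial_Hf-\tfrac12\partial_{\omega[\partial_Hf_A]}f}. \tag{S3}
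$$
A field $V$ is *equivariant* if $V(OY)=OV(Y)$. Along the orbit of $Y$, the function $\partial_Vf$ is then $\partial_Hf$ with $H=V(Y)$ held fixed. Its vertical derivatives therefore involve no derivative of $V$.

Consider a function that is also multilinear in one or more matrix arguments. Call it *tame* if it and its derivatives obey Hölder's inequality, in the following sense. Each is bounded by $C\prod_i\|B_i\|_{q_i}$ whenever $\sum_i1/q_i=1$, where the $B_i$ are all the arguments and all the directions of differentiation. For example, $f_E$ is tame in $E$, and $\partial_Hf_A$ is tame in $H$. We require these bounds only up to a fixed order. Each operation below loses at most one order, and starting from order five is enough.

**Lemma S1.** *Let $\varepsilon$ be small enough. If $f$ and $g$ are tame, so are $\langle\omega[f],\eta\rangle$ (with $\eta$ as a further argument), $\partial_{\omega[f]}g$, and $\bar f$.*

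*Proof.* On $\mathcal U_1$,
$$
(N/p_j)\,\|A_{jj}-x_j^{-1}\|_\infty\|M_{jj}-x_j\|_\infty\le C_0C_1\varepsilon .
$$
Hence $b$ and its vertical derivatives obey Hölder's inequality with constant $O(\varepsilon)$. The implied constant does not depend on $w$.

Give $\mathbb G$ the bi-invariant metric $\sum_jp_j\|\omega_j\|_2^2$. Its Laplacian is $\sum_jp_j^{-1}\Delta_j$, and its Ricci operator on the $j$th factor is the scalar $(p_j-2)/(4p_j)$. We use the derivative formula for diffusion semigroups (see Elworthy and Li (1994)):
$$
d(e^{s\mathcal L}h)(\omega)=\mathrm E\,dh(\omega_s).
$$
Here $\omega_0=\omega$, and along the diffusion $\omega_s$ has covariant derivative $-(\mathrm{Ric}+b')\omega_s$, where $b'$ is the covariant derivative of $b$.

For a bi-invariant metric, parallel transport acts on $\mathfrak g$ by conjugations, so it preserves every Schatten norm. Also, $b'\omega=\partial_\omega b\pm\frac12[\omega,b]$, so $b'$ has norm $O(\varepsilon)$ on every Schatten class. It follows that $\|\omega_s\|_q\le e^{-s/5}\|\omega\|_q$. Integrating in $s$, we find that whenever $-\mathcal L\psi=h+\text{constant}$,
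$$
\sup|\partial_\omega\psi|\le5\sup|\partial_\omega h|, \tag{S4}
$$
with both suprema over $O\in\mathbb G$ and $\|\omega\|_q\le1$.

Now let $-\mathcal L\psi=f-\bar f$. Let $m_s<\infty$ be the best Hölder constant for the vertical derivatives of $\psi$ of orders $1$ to $s$ on a given orbit. Vertical derivatives commute with each $\Delta_j$. Apply $s-1$ of them to the equation, and then use (S4). Each commutator term becomes a derivative of $\psi$ of order at most $s$, with one direction formed from $b$ by differentiation and commutation. Hence $m_s\le C+O(\varepsilon)m_s$, and so $m_s\le C$.

For a derivative in $Y$ or $A$,
$$
-\mathcal L\,\partial_H\psi=\partial_Hf-\langle\partial_Hb,\nabla\psi\rangle+\text{constant}.
$$
The vertical derivatives of the right side obey Hölder's inequality, so the preceding argument applies to $\partial_H\psi$. Induction on the number of such derivatives proves the first claim.

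The second claim follows from $\partial_{\omega[f]}g=\langle\omega[f],\nabla g\rangle$, the Leibniz rule and Schatten duality. The third follows by iterating (S3). ∎

Split the eigenvalues of each $A_{jj}$ into cells, using the dyadic intervals of length $2^{-s}$. Let $\Pi_s$ be the orthogonal projection, in the space of symmetric matrices, onto the span of the spectral projections of these cells. Its rank is at most $C2^s$. Define
$$
\|E\|_*=\sum_{s\ge0}2^{-s}\|\Pi_sE\|_2 .
$$

**Lemma S2.** *For $Y\in\mathcal U_1$ and a direction $H$ in $Y$, we have $|\partial_H\bar f_E|\le C\|H\|_2\|E\|_*$.*

*Proof.* Let $\ell_s(E)$ be the value of $\partial_H\bar f_E$ when $A$ is replaced by $\Pi_sA$. It is unchanged if $E$ is conjugated by an element of $\mathbb G$ that commutes with $\Pi_sA$. Averaging over the signed permutations in $\mathbb G$ that preserve each cell gives $\ell_s(E)=\ell_s(\Pi_sE)$.

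We have $\|\Pi_sA-A\|_\infty\le2^{-s}$. Lemma S1 with exponents $(\infty,2,2)$ therefore gives
$$
|(\ell_{s+1}-\ell_s)(E)|=|(\ell_{s+1}-\ell_s)(\Pi_{s+1}E)|\le C2^{-s}\|H\|_2\|\Pi_{s+1}E\|_2 .
$$
Also $|\ell_0(E)|\le C\|H\|_2\|\Pi_0E\|_2$. Summing over $s$ proves the lemma. ∎

### S3. Concentration estimates

Call a linear map $B$ from $\mathbb R^{p'}$ to $p\times p$ matrices *diagonal* if $p'\le CN$ and $\|B(v)\|_q\le C|v|_q$ for $q=2,4,\infty$. Let $\ell$ be a linear map from the range of $B$ to a Hilbert space. Averaging $|\ell(B(v))|^2$ over sign vectors $v$ gives
$$
\sum_i|\ell(B(e_i))|^2\le C\sup_{\|E\|_\infty\le1}|\ell(E)|^2. \tag{S5}
$$

Let $\mathcal S=\operatorname{span}\{E_1,\dots,E_p,P_1,\dots,P_k\}$, and let $\mathcal E$ be the orthogonal complement of the $P_j$ in $\mathcal S$. Choose an orthonormal basis $E_{p+1},\dots,E_{p'}$ of the orthogonal complement of $E_1,\dots,E_p$ in $\mathcal S$. It has at most $k$ elements.

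The map sending $v$ to the projection of $\sum_iv_iE_i$ on $\mathcal E$ is diagonal. It has a bounded linear right inverse, since $\|\sum_iv_iE_i\|_2\ge c|v|_2$. Thus, for a linear map $\ell$ on $\mathcal E$,
$$
\|\ell\|_{HS}\le C\sup_{E\in\mathcal E,\ \|E\|_\infty\le1}|\ell(E)|. \tag{S6}
$$

Fix a smooth $\mathbb G$-invariant cutoff $\chi_0$ with bounded gradient, equal to one on $\mathcal U_{1/2}$ and supported in $\mathcal U_1$. Write $\mathrm E_0f=\mathrm E(\chi_0f)(Z)$. Let
$$
\mathcal D=\{\|D-I\|_\infty\le N^{-1/3}\},\qquad \mathcal G=\mathcal D\cap\{Z\in\mathcal U_{1/4}\}.
$$
Then $P(\mathcal G^c)=O(N^{-r})$ for every $r$. On $\mathcal G$, the segment from $Z$ to $\hat Z$ lies in $\mathcal U_{1/2}$. We write $\zeta=O_*(a)$ if $\|\zeta1_{\mathcal G}\|_{L^r}\le C_ra$ for every finite $r$.

**Lemma S3.** *Let $f$ and $g$ be tame, with one and two arguments respectively. Put $g^\circ=g(Z)-\mathrm E_0g$. Let $E$ be deterministic with $\|E\|_2\le1$, and let $B,B'$ be diagonal maps.*

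*(a) Both $f(Z;E)-\mathrm E_0f(E)$ and the Euclidean norm of $(g^\circ(E,B(e_i)))_i$ are $O_*(N^{-1/2})$.*

*(b) The matrix $(g^\circ(B(e_i),B'(e_j)))_{ij}$ has spectral norm $O_*(N^{-1/3})$.*

*(c) $f(\hat Z;E)-\mathrm E_0f(E)=O_*(N^{-1/2})$.*

*Proof.* We use two Gaussian inequalities. If $F(Z)$ takes values in a Hilbert space, then (Pisier (1986))
$$
\|F-\mathrm EF\|_{L^r}\le C_rN^{-1/2}\big\|\,\|dF\|_{HS}\big\|_{L^r}.
$$
If $F(Z)$ is a symmetric matrix and $r\ge2$ is an integer, then (Huang and Tropp (2021, Theorem 3.2))
$$
\mathrm E\operatorname{tr}(F-\mathrm EF)^{2r}\le(Cr/N)^r\,\mathrm E\operatorname{tr}\Big(\sum_\alpha(\partial_\alpha F)^2\Big)^r,
$$
where $\alpha$ runs over the entries of $Z$. We apply both after multiplying by $\chi_0$. Derivatives of $\chi_0$ contribute exponentially small terms.

By tameness, $|df(E)|\le C$ and $|dg(E,E')|\le C\|E'\|_\infty$. So (S5) gives $\sum_i|dg(E,B(e_i))|^2\le C$, which proves (a).

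For (b), apply this bound with $E=B(v)$, $|v|_2=1$, and also with the two arguments exchanged. For the symmetric dilation $F$ of the matrix, we obtain $\|\sum_\alpha(\partial_\alpha F)^2\|_\infty\le C$. Taking $r\ge3$ proves (b).

By (a), $\langle v,\xi\rangle=O_*(N^{-1/2}|v|_2)$ for deterministic $v$. Hence $|\xi|_2=O_*(1)$ and $|\xi|_4=O_*(N^{-1/4})$. Take $B(v)=Q^{1/2}\operatorname{diag}(v)Q^{-1/2}$. On $\mathcal G$, Taylor's formula with exponents $(2,4,4)$ gives
$$
f(\hat Z;E)-f(Z;E)=-\tfrac12\sum_i\xi_i\,\partial_{B(e_i)Z}f(Z;E)+O(|\xi|_4^2).
$$
By (a), the vector multiplying $\xi$ is a bounded deterministic vector plus one of norm $O_*(N^{-1/2})$. This proves (c). ∎

Define the bilinear forms $\tau(E,E')=\partial_{\omega[f_E]}f_{E'}$ and $\tau_0=\mathrm E_0\tau$. The first is tame by Lemma S1.

**Lemma S4.** *There is $c_0>0$ such that $\tau_0(E,E)\ge c_0\|E\|_2^2$ for all $E\in\mathcal E$.*

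*Proof.* Let $\|E\|_2=1$, and let $(\omega_\alpha)$ be a Frobenius orthonormal basis of $\mathfrak g$. The operator $E\mapsto-\sum_\alpha[\omega_\alpha,[\omega_\alpha,E]]$ multiplies a traceless diagonal block by $p_j$, and an off-diagonal block by $(p_j+p_l-2)/2$. For symmetric $E'$ we have $\operatorname{Var}f_{E'}(Z)\ge c\|E'\|_2^2/N$. Therefore
$$
\mathrm E_0\|\nabla f_E\|_2^2=\sum_\alpha\mathrm E_0f_{[\omega_\alpha,E]}^2\ge\frac cN\sum_\alpha\|[\omega_\alpha,E]\|_2^2-o(1)\ge c .
$$
Put $h=\delta((\nabla f_E)Y)=\sum_j\Delta_jf_E-\frac N2\langle\nabla f_E,\nabla f_A\rangle$. This polynomial has mean zero and gradient at most $CN(1+\|Y\|_\infty^3)$. The Gaussian Poincaré inequality gives $\mathrm Eh^2\le CN$. Since $\chi_0$ and $\bar f_E$ are invariant, integration by parts and (S2) give
$$
c\le\mathrm E_0\|\nabla f_E\|_2^2=-\mathrm E_0[(f_E-\bar f_E)h]\le\{\tau_0(E,E)/N\}^{1/2}(CN)^{1/2}. \qquad ∎
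$$

On $\mathcal G$, the form $\tau(\hat Z)-\tau(Z)$ has norm at most $C\|\hat Z-Z\|_\infty\le CN^{-1/3}$. By Lemma S3(b), we may shrink $\mathcal G$, keeping its probability bound, so that on $\mathcal G$
$$
\hat Z\in\mathcal K:=\{Y\in\mathcal U_{1/2}:\ \tau(Y)-\tau_0\text{ has norm at most }c_0/4\text{ on }\mathcal E\}.
$$
Choose a smooth $\chi$ with values in $[0,1]$ and bounded gradient, equal to one on $\mathcal K$. Take its support in a small neighbourhood of $\mathcal K$, where $Y\in\mathcal U_1$ and $\tau(E,E)\ge c_0\|E\|_2^2/2$ on $\mathcal E$. On this neighbourhood define $K'=K+L$, with $L=L(Y,D)\in\mathcal E$, by
$$
f_E-\bar f_E+\tau(E,K')=0\qquad\text{for all }E\in\mathcal E. \tag{S7}
$$

**Lemma S5.** *At $Y=\hat Z$, we have $\|K'\|_4=O_*(N^{-1/4})$ and $\|K'\|_*=O_*(N^{-1/2})$.*

*Proof.* Call a random matrix $G$ *isotropic* if $\langle E,G\rangle=O_*(N^{-1/2})$ uniformly over deterministic $E$ with $\|E\|_2\le1$. In that case $\|G\|_*=O_*(N^{-1/2})$, because $\Pi_s$ has rank $O(2^s)$. If also $G\in\mathcal E$, the diagonal parametrization of $\mathcal E$ gives $\|G\|_2=O_*(1)$ and $\|G\|_4=O_*(N^{-1/4})$.

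Expanding $D$ gives $K=F(\xi)+K_2$, where $F$ is a deterministic diagonal map and $\|K_2\|_2\le C|\xi|_4^2=O_*(N^{-1/2})$. So $K$ is isotropic, $\|K\|_2=O_*(1)$, and $\|K\|_4=O_*(N^{-1/4})$.

Since $\mathrm E_0(f_E-\bar f_E)=0$, Lemma S3(c) gives
$$
(f_E-\bar f_E)(\hat Z)=O_*(N^{-1/2}\|E\|_2).
$$
It follows from (S7) that $\|L\|_2=O_*(1)$. Write $L=L_0+L_1$, where $L_0,L_1\in\mathcal E$ satisfy, for $E\in\mathcal E$,
$$
\tau_0(E,L_0)=-(f_E-\bar f_E)(\hat Z)-\tau_0(E,K),\qquad \tau_0(E,L_1)=-(\tau(\hat Z)-\tau_0)(E,K').
$$
The form $\tau_0$ is deterministic and bounded, so Lemma S4 shows that $L_0$ is isotropic. Insert $K'=F(\xi)+L+K_2$ in the second equation. Lemma S3(b) gives $\|L_1\|_2=O_*(N^{-1/3})$, which proves the bound on $\|K'\|_4$.

For a fixed unit $E\in\mathcal E$, tameness now gives
$$
|(\tau(\hat Z)-\tau(Z))(E,K')|\le C\|\hat Z-Z\|_4\|K'\|_4=O_*(N^{-1/2}).
$$
Lemma S3(a) gives
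$$
|(\tau(Z)-\tau_0)(E,K')|\le O_*(N^{-1/2})\,(|\xi|_2+\|L\|_2)+C\|K_2\|_2=O_*(N^{-1/2}).
$$
So $L_1$ is isotropic, and hence so is $K'$. ∎

### S4. The Fisher information bound

Given $\hat Z$, draw $O$ from $\pi_{\hat Z}$. Let $\nu$ be the law of $O\hat Z$ after reweighting by $1_{\mathcal D}\chi^2(\hat Z)$ and normalizing. The weight equals one on $\mathcal G$. Hence the spectral law under $\nu$ is within $o(1)$ of that of $Q\hat R_n$ in total variation.

Let $\nu_t$ and $\gamma_t$ be the conditional laws given $t=(t_1,\dots,t_k)$. They live on a product of $k$ spheres.

**Proposition S1.** *For $\nu$-almost every $t$, the law $\nu_t$ has a weakly differentiable density $\Psi_t$ with respect to $\gamma_t$, and*
$$
\iint\frac{|d\Psi_t|^2}{\Psi_t}\,d\gamma_t\,\nu(dt)\le CN .
$$

*Proof. Step 1: correcting a field.* Let $V$ be a smooth equivariant field with $\partial_Vt\equiv0$. Put
$$
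V_1=V-\tfrac12\omega[\partial_Vf_A]Y,\qquad \phi_E=\partial_{V_1}f_E,\qquad \tau'(E,E')=\partial_{\omega[\phi_E]}f_{E'}.
$$
Because $\operatorname{div}V$ is invariant, (S2) and (S3) give
$$
\delta V_1=\overline{\delta V},\qquad \bar\phi_E=\partial_V\bar f_E .
$$
By Lemma S1, $\phi$ and $\tau'$ are tame, with $V(Y)$ counted as one more argument.

Fix $D$. Near the support of $\chi$, define $\Xi(Y)\in\mathcal E$ by
$$
\phi_E+\tau(\Xi,E)-\tau'(K',E)=0\qquad\text{for all }E\in\mathcal E, \tag{S8}
$$
and set
$$
\tilde V=V_1+\big(\omega[f_\Xi]-\omega[\phi_{K'}]\big)Y .
$$
Here and below, $\Xi(Y)$ and $K'(Y)$ are inserted as arguments only after the indicated operations have been performed.

By (S8), $\tilde V$ preserves $f_E$ for $E\in\mathcal E$. It also preserves $t$, and hence every $f_{E_i}$. Since $K'-K\in\mathcal E$,
$$
\partial_{\tilde V}f_K=\phi_{K'}+\tau(\Xi,K')-\tau'(K',K').
$$
By (S2) and the product rule,
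$$
\delta\tilde V=\overline{\delta V}-N(f_\Xi-\bar f_\Xi)+N(\phi_{K'}-\bar\phi_{K'})+\operatorname{tr}\ell_1-\operatorname{tr}\ell_2 ,
$$
where $\ell_1(E)=\partial_{\omega[f_E]}\Xi$ and $\ell_2(E)=\partial_{\omega[\phi_E]}L$ are linear maps of $\mathcal E$. Using (S7) with $E=\Xi$, we obtain the exact identity
$$
\delta\tilde V-N\partial_{\tilde V}f_K=\overline{\delta V}-N\partial_V\bar f_{K'}+N\tau'(K',K')+\operatorname{tr}\ell_1-\operatorname{tr}\ell_2. \tag{S9}
$$

*Step 2: the remainder.* Put $a=1+\|K'\|_\infty$. Equation (S8) gives $\|\Xi\|_2\le Ca\|V\|_2$. Differentiating (S7) vertically gives
$$
\|\partial_\omega L\|_2\le Ca\|\omega\|_2. \tag{S10}
$$
Since $\|\omega[\phi_E]\|_2\le C\|E\|_\infty\|V\|_2$, inequality (S6) yields $\|\ell_2\|_{HS}\le Ca\|V\|_2$.

Differentiating (S8) gives, for $E'\in\mathcal E$,
$$
\tau(\partial_\omega\Xi,E')=-\partial_\omega\phi_{E'}-(\partial_\omega\tau)(\Xi,E')+(\partial_\omega\tau')(K',E')+\tau'(\partial_\omega L,E').
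$$
The first three terms on the right are at most $Ca\|\omega\|_\infty\|V\|_2\|E'\|_2$. Also $\|\omega[f_E]\|_\infty\le C\|E\|_\infty$. By (S6), these terms contribute at most $Ca\|V\|_2$ to $\|\ell_1\|_{HS}$.

The last term is a composition of two maps. The map $E\mapsto\partial_{\omega[f_E]}L$ has operator norm at most $Ca$ on $\mathcal E$, by (S10). The map $E\mapsto\tau'(E,\cdot)$ has Hilbert–Schmidt norm at most $C\|V\|_2$, by (S6). Thus $\|\ell_1\|_{HS}\le Ca\|V\|_2$.

As $\dim\mathcal E\le p$, both traces in (S9) are at most $Ca\sqrt N\|V\|_2$. Together with Lemma S2 and tameness of $\tau'$, this shows that (S9) differs from $\overline{\delta V}$ by at most $\mathcal R\|V\|_2$, where
$$
\mathcal R=C\big(N\|K'\|_*+N\|K'\|_4^2+a\sqrt N\big).
$$
At $Y=\hat Z$, Lemma S5 gives $\mathcal R=O_*(\sqrt N)$.

*Step 3: integration.* Apply (S1) to $\chi^2\tilde V$ for $D\in\mathcal D$. On the support of $\chi$ we have $\mathcal R\le N^C$ and $\|\tilde V\|_2\le N^C\|V\|_2$. The extra term $2\chi\,\partial_{\tilde V}\chi$ vanishes on $\mathcal G$. Since $P(\mathcal G^c)$ is smaller than every power of $1/N$, the Cauchy–Schwarz inequality gives
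$$
\Big|\int\delta V\,d\nu\Big|\le C\sqrt N\Big(\int\|V\|_2^2\,d\nu\Big)^{1/2}. \tag{S11}
$$

Now let $V$ be any smooth field with $\partial_Vt\equiv0$. The field $V^*(Y)=\int O^TV(OY)\,\pi_Y(dO)$ is equivariant, preserves $t$, and satisfies $\|V^*\|_2^2\le\overline{\|V\|_2^2}$. Integration by parts against invariant functions shows that $\overline{\delta V^*}=\overline{\delta V}$. Hence (S11) holds for $V$ as well.

By the Riesz theorem there is a tangential field $s$ with $\int\|s\|_2^2\,d\nu\le CN$ and $\int\delta V\,d\nu=-\int\langle s,V\rangle\,d\nu$. Multiplying $V$ by functions of $t$ gives the same identity for almost every $\nu_t$. A measure whose distributional gradient is a finite measure is absolutely continuous. Thus $\Psi_t$ exists and has weak gradient $s\Psi_t$. ∎

### S5. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemma S3(c) with $E=P_j/\sqrt p$ gives $t_j(\hat Z)=\operatorname{tr}T_{jj}+O_P(1)$. This proves the assertion about the trace.

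On $\mathcal U_1$, the $j$th sphere has Ricci curvature $(p_jN-2)/t_j$. This is at least $N$ times a constant depending only on $\kappa$ and $\rho$. The potential of $\gamma_t$ on that sphere is $\frac N2\langle A_{jj}-x_j^{-1},M_{jj}\rangle$, whose Hessian has norm at most $2C_0wN$. The Bakry–Émery criterion (Bakry, Gentil and Ledoux (2014, Section 5.7)) therefore gives $\gamma_t$ a logarithmic Sobolev constant at most $C/N$. By Proposition S1,
$$
\mathrm{KL}(\nu\,\|\,\gamma')\le C,\qquad\text{where }\gamma'=\int\gamma_t\,\nu(dt). \tag{S12}
$$
In particular, $\nu$ is contiguous to $\gamma'$. It remains to remove the conditioning on $t$.

Consider the fields $W_j=[P_j,M]Y$ for $j<k$, and $W_k=Y$. Each preserves the shape of $M$. Direct differentiation gives
$$
\delta W_j=p_j\operatorname{tr}M-pt_j-\tfrac N2\langle[P_j,M],[A,M]\rangle,\qquad \delta W_k=pN-Nf_A .
$$
Each function $f=N^{-3/2}\delta W_j$, $j\le k$, has Gaussian mean zero. Up to a constant, it is a sum of tame functions at arguments of bounded Frobenius norm. Lemma S3(c) gives $\bar f(\hat Z)=O_P(N^{-1/2})$. By (S2), the variance of $f$ under $\pi_Y$ is at most $C/N$. Hence $\delta W_j/N$ is tight under $\nu$.

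For $j\ne l$, the invariant quantity $\|M_{jl}\|_2^2$ exceeds $cN$ with probability tending to one. Indeed, at $Z$ it has mean $\operatorname{tr}T_{jj}\operatorname{tr}T_{ll}/N$ and bounded variance, while $\|\hat Z-Z\|_2=O_P(1)$.

Let $\mathcal H_\beta$ be the open set on which, for all $j$ and all $l\ne j$,
$$
\|Y\|_\infty<\beta,\quad |t_j-\operatorname{tr}T_{jj}|<\beta,\quad |\delta W_j|<\beta N,\quad \|M_{jl}\|_2^2>N/\beta .
$$
We have shown that $\liminf_n\nu(\mathcal H_\beta)\to1$ as $\beta\to\infty$.

On $\mathcal H_\beta$, the $k\times k$ matrix $\mathcal J=(N^{-1}\partial_{W_j}t_l)$ has a bounded inverse. Its first $k-1$ rows are rows of the graph Laplacian with weights $2\|M_{jl}\|_2^2/N$. Its last row is $2t/N$, whose sum is bounded below.

For $s\in\mathbb R^k$ with $|s|_2\le1$, let $\Theta_s$ be the time-one flow of $N^{-1}\sum_js_jW_j$. It moves a point of $\mathcal H_\beta$ by $O(1/N)$ in spectral norm. Along this motion, $\delta W_j/N$ changes by $O(1)$ and $\mathcal J$ changes by $O(1/N)$. Thus the Jacobian of $\Theta_s$ with respect to $\gamma$ is bounded below on $\mathcal H_\beta$.

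Moreover, suppose that $\Theta_{-s}Y\in\mathcal H_\beta$ for some $s$. Then $s\mapsto t(\Theta_{-s}Y)$ has derivative $-\mathcal J(Y)^T+O(1/N)$ on the unit ball. It is therefore injective, with Jacobian bounded below.

Let $\mathcal B$ be an open set of shapes, regarded as a set of matrices. For continuous $h\ge0$, these two changes of variables give
$$
\begin{aligned}
\int_{\mathcal B\cap\mathcal H_\beta}h(t)\,d\gamma
&\le C_\beta\int_{\mathcal B}\int_{|s|_2\le1}(1_{\mathcal H_\beta}\,h\circ t)(\Theta_{-s}Y)\,ds\,\gamma(dY)\\
&\le C_\beta'\,\gamma(\mathcal B)\int_{\mathbb R^k}h(t)\,dt .
\end{aligned}
$$
Under $\gamma$, the $t_j$ are independent weighted sums of $\chi^2_N$ variables. They are log-concave and asymptotically normal, with variances of order one. Their densities are therefore bounded below for $|t_j-\operatorname{tr}T_{jj}|\le\beta$. It follows that
$$
\gamma_t(\mathcal B\cap\mathcal H_\beta)\le C_\beta''\,\gamma(\mathcal B)
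$$
for almost every $t$. By lower semicontinuity, this holds for every $t$.

Suppose that $\gamma(\mathcal B_n)\to0$. By outer regularity we may take the $\mathcal B_n$ open. Then $\gamma'(\mathcal B_n\cap\mathcal H_\beta)\to0$, so $\nu(\mathcal B_n\cap\mathcal H_\beta)\to0$ by (S12). Letting $\beta\to\infty$ completes the proof. ∎

*Proof of Corollary 1.* Both traces equal $\operatorname{tr}T+O_P(1)$, and both spectral norms are $O_P(1)$. Hence each spectrum equals $(\operatorname{tr}T)/p$ times its shape, up to a uniform error $O_P(1/n)$. Part (i) now follows from Theorem 1.

For (ii), contiguity shows that the law of $\operatorname{sh}(Q\hat R_n)$ is within $\eta/2$ in total variation of a law with bounded density relative to that of $\operatorname{sh}(QS_n)$. Multiply $\gamma$ by this density, and let $Z'$ have the resulting law. Its relative entropy is bounded. The Gaussian transportation inequality (Talagrand (1996)) gives a coupling with $\mathrm E\|Z'-Z\|_2^2\le C/N$.

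The bounded density also gives $\|Z'\|_\infty=O_P(1)$ and $\|Z'\|_2^2=\operatorname{tr}T+O_P(1)$. The Hoffman–Wielandt inequality and the first paragraph finish the proof. ∎

### S6. Proofs of Theorem 2, Corollary 2 and Theorem 3

*Proof of Theorem 2(i).* It suffices to work along subsequences. Under Assumption 3, the quantities in Assumption 6 of Yin et al. (2022) are bounded, so we may assume that they converge. Write $a_n\to a$, $\theta_n\to\theta$ and $p^{-1}\operatorname{tr}R^2\to d$. For a polynomial $g$, let $\hat g_l$ be the $l$th Fourier coefficient of $g(|1+\sqrt\rho\,z|^2)$ on $|z|=1$.

Center linear statistics at the Marčenko–Pastur law $F_{\rho_N}$. For $W$, they converge jointly to Gaussian variables with covariance $2\sum_{l\ge1}l\hat g_l\hat h_l$. The limiting means for $x$ and $x^2$ are $0$ and $\rho$ (Bai and Silverstein (2004)). For $R^{-1}\hat R_n$, the Gaussian case of Corollary 1 of Yin et al. (2022) gives the same limit with two changes:

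- the mean is increased by $(a-3)\hat g_2+\frac12(a-1)\sqrt\rho\,\hat g_1$;
- the covariance is increased by $2(d-2)\hat g_1\hat h_1$.

By Taylor's formula, passing to the shape replaces $g(x)$ by $g(x)-x\int yg'(y)\,dF_\rho(y)$. The integral equals $\hat g_1/\sqrt\rho$: for $g=x^r$, both are $\sum_j\binom rj\binom r{j+1}\rho^j$. Thus normalization removes exactly the first Fourier coefficient.

Let $\zeta$ be the vector of centered power sums of the shape, of orders $2,\dots,r$. Under $P_n^0$ it has a nondegenerate Gaussian limit $\Gamma$. Under $P_n$ the limiting covariance is the same, and the mean is shifted by $2\theta\hat g_2$. This shift is $\theta$ times the limiting covariance with $J_n$. So the limit under $P_n$ is $\Lambda\Gamma$, where $\Lambda=\exp(\theta J-\theta^2/2)$ and $J=(\zeta_2-\rho)/(2\rho)$.

Now apply Proposition S1, in which $k=1$. Rescale to the sphere $\|Y\|_2^2=p$, and average over $t$ and over $O(p)\times O(N)$. Since Fisher information is convex, we obtain a bi-invariant density $\Psi_n$ for the uniform law on this sphere such that
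$$
d_{TV}(P_n,\Psi_nP_n^0)\to0,\qquad \int\big|d\sqrt{\Psi_n}\big|^2\le CN .
$$
Spherical harmonics of degree $l$ have eigenvalue $l(l+pN-2)/p\ge lN/2$. The projection $q_n$ of $\sqrt{\Psi_n}$ on degrees at most $2r$ therefore satisfies
$$
\|q_n\|_{L^2}\le1,\qquad \|\Psi_n-q_n^2\|_{L^1}\le Cr^{-1/2}.
$$

Being bi-invariant, $q_n$ is a polynomial of degree at most $r$ in $\zeta$. Its coefficients are bounded, since otherwise Fatou's lemma would produce a nonzero polynomial with zero norm in $L^2(\Gamma)$. Along a further subsequence, $q_n\to q$.

Testing against compactly supported continuous functions of $\zeta$ gives $\|\Lambda-q^2\|_{L^1(\Gamma)}\le Cr^{-1/2}$. Consequently,
$$
\limsup_n\int\min\{1,|\Psi_n-\Lambda(\zeta)|\}\,dP_n^0\le2Cr^{-1/2}.
$$
Since $r$ is arbitrary, the likelihood ratio expansion follows. Its limit is log-normal with mean one. This gives mutual contiguity, by Le Cam's first lemma, and the stated total variation distance. ∎

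*Proof of Theorem 2(ii).* The nonzero eigenvalues of $W$ have density
$$
h(\mu)\propto\prod_{i<j}|\mu_i-\mu_j|\prod_j\mu_j^{\alpha_N}e^{-N\mu_j/2},\qquad \alpha_N=\frac{|N-p|-1}2 .
$$
Under $h$, the trace and the shape are independent. Put $e=\theta_n/p$, $\lambda_j=\mu_j+e\mu_j^2$, and $s_l=\sum_j\mu_j^l-p\int x^l\,dF_{\rho_N}$. Let $\mathcal K_\beta$ be the set where $\mu_1,|s_1|,|s_2|,|s_3|\le\beta$, and let $\mathcal K_\beta'$ be its image. On $\mathcal K_\beta$,
$$
\begin{aligned}
\log\frac{h(\lambda)\prod_j(1+2e\mu_j)}{h(\mu)}
={}&\sum_{i<j}\log\{1+e(\mu_i+\mu_j)\}+\alpha_N\sum_j\log(1+e\mu_j)\\
&+\sum_j\log(1+2e\mu_j)-\frac{Ne}2\sum_j\mu_j^2 .
\end{aligned}
$$
Expand the logarithms. The terms of order $e^2$ are constant up to $O_\beta(1/N)$, and the higher terms total $O_\beta(1/N)$. The expression is therefore
$$
\text{constant}+e(m+1+\alpha_N)s_1-\frac{\theta_n}{2\rho_N}s_2+O_\beta(1/N).
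$$
For the shape $u$ of $\lambda$, a second expansion gives
$$
J_n(u)=\text{constant}+\frac{s_2-2(1+\rho_N)s_1}{2\rho_N}+O_\beta(1/N).
$$
Also $\sum_j\lambda_j=\text{constant}+s_1+O_\beta(1/N)$. Hence the image of $h1_{\mathcal K_\beta}$ has, on $\mathcal K_\beta'$, density proportional to
$$
h(\lambda)\exp\Big\{\theta_nJ_n(u)+v_n\Big(\sum_j\lambda_j-p\Big)+O_\beta(1/N)\Big\}, \tag{S13}
$$
where $v_n$ is a bounded deterministic sequence that does not depend on $\beta$.

Let $P_n'$ be the law whose shape has distribution $P_n$ and whose trace is independent of the shape. Give this trace the Wishart trace law, exponentially tilted by $v_n$. By part (i), the restriction of $P_n'$ to $\mathcal K_\beta'$ is also proportional to (S13), up to $o(1)$ in total variation.

The set $\mathcal K_\beta'$ contains $\mathcal K_{\beta-C}$ for large $n$, and $P_n'$ is contiguous to $h$. So both restricted measures have mass tending to one as $n\to\infty$ and then $\beta\to\infty$. Their proportionality constants must therefore agree asymptotically. Thus the law of $\lambda$ and $P_n'$ merge in total variation, and taking shapes proves (ii). ∎

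*Proof of Corollary 2.* Take a maximal coupling of the two shapes in Theorem 2(ii). Then $c_n$ is the ratio of the two traces, each of which is $p+O_P(1)$. Finally,
$$
\frac{\lambda_i-\lambda_j}{\mu_i-\mu_j}=c_n\Big\{1+\frac{\theta_n(\mu_i+\mu_j)}p\Big\},
$$
and $\mu_1=O_P(1)$. ∎

*Proof of Theorem 3.* The size statement follows from Theorem 2(ii). The power statement is Theorem 1 applied to the complement of $\mathcal B_n$. ∎

## References

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bao, Z., Pan, G. and Zhou, W. (2012). Tracy–Widom law for the extreme eigenvalues of sample correlation matrices. *Electron. J. Probab.* **17**, no. 88.

Chen, W., Zheng, S. and Zou, T. (2024). Spectral properties of high dimensional rescaled sample correlation matrices. *arXiv:2408.09173*.

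Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* **222**, 172–215.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* **9**, 543–560.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* **19**, 2362–2405.

Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* **125**, 252–286.

Erdős, L., Schlein, B. and Yau, H.-T. (2011). Universality of random matrices and local relaxation flow. *Invent. Math.* **185**, 75–119.

Figalli, A. and Guionnet, A. (2016). Universality in several-matrix models via approximate transport maps. *Acta Math.* **217**, 81–176.

Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: The central limit theorem and its applications. *J. R. Stat. Soc. Ser. B* **79**, 677–693.

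Heiny, J. (2022). Large sample correlation matrices: A comparison theorem and its applications. *Electron. J. Probab.* **27**.

Huang, D. and Tropp, J. A. (2021). Nonlinear matrix concentration via semigroup methods. *Electron. J. Probab.* **26**. Numbering as in *arXiv:2006.16562*.

Jekel, D., Li, W. and Shlyakhtenko, D. (2022). Tracial smooth functions of non-commuting variables and the free Wasserstein manifold. *Dissertationes Math.* **580**.

Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. *Sankhyā* **66**, 35–48.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29**, 295–327.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169**, 257–352.

Mestre, X. and Vallet, P. (2017). Correlation tests and linear spectral statistics of the sample correlation matrix. *IEEE Trans. Inform. Theory* **63**, 4585–4618.

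Morales-Jimenez, D., Johnstone, I. M., McKay, M. R. and Yang, J. (2021). Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. *Statist. Sinica* **31**, 571–601.

Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. *Probab. Theory Related Fields* **145**, 75–118.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Pillai, N. S. and Yin, J. (2012). Edge universality of correlation matrices. *Ann. Statist.* **40**, 1737–1763.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167–241.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

Yin, Y., Li, C., Tian, G.-L. and Zheng, S. (2022). Spectral properties of rescaled sample correlation matrix. *Statist. Sinica* **32**, 2007–2022.

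Yin, Y., Zheng, S. and Zou, T. (2023). Central limit theorem of linear spectral statistics of high-dimensional sample correlation matrices. *Bernoulli* **29**, 984–1006.

Zhao, H. (2026). On the log determinant of sample correlation matrices under Gaussianity. *arXiv:2608.00565*.
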